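# Replacing a k-dimensional Line Search on a Convex Quadratic by a Low-rank Correction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the minimization of a strictly convex quadratic by exact searches over the span of $k$ Newton-like directions $-H_ig$. The $H_i$ are fixed real symmetric matrices which may be indefinite and need not commute. We ask what it takes to match the worst-case convergence factor of this method, to any prescribed accuracy, by a step $-(H+E)g$ involving no search. Here $H$ is a fixed combination of the $H_i$ and $E$ is a fixed symmetric correction. A correction of rank $k-1$ always suffices, and we prove that there are problems needing this rank if and only if $k=1,2,3,5$ or $9$. Rank $k-2$ suffices for every other $k$, and for all $k\ge2$ when one of the directions is steepest descent. Even then, some problems need rank greater than $k-\sqrt{8k}$.

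The main tool is an extension of Finsler's lemma. If a real quadratic form $Q_0$ is positive at the nonzero common zeros of $r\ge1$ quadratic forms $Q_i$, then some $Q_0+\sum c_iQ_i$ has at most $r-2$ nonpositive eigenvalues, unless $r=1,2,3,5$ or $9$. Each of these five values is a true exception.

## 1 Introduction

Let $f$ be a quadratic function on $\mathbb R^n$ with positive definite Hessian $G$ and minimizer $x^*$. We write $g=\nabla f(x)$ and $\|s\|_G^2=s^TGs$.

Bartholomew-Biggs (2003) proposed a Newton method which searches the plane of the Newton and steepest descent vectors, following a similar use of the Gauss-Newton vector by Bartholomew-Biggs & Forbes (2000). His paper closes by suggesting that the same device could serve when the Newton vector comes from an indefinite estimate of the Hessian. This raises a question. If several imperfect Newton-like directions are available, how much does a search over their span achieve that no fixed combination of them could?

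We study the question in its simplest setting, with a quadratic objective, fixed estimates and no bound on the step. Let $H_1,\dots,H_k$ be real symmetric matrices with linear span $\mathcal H$. The *$k$-dimensional search* is

$$x^+=\arg\min\{f(y):\ y=x-Hg,\ H\in\mathcal H\},\tag{1.1}$$

and its worst-case convergence factor is

$$\sigma=\sup_{x\ne x^*}\frac{\|x^+-x^*\|_G}{\|x-x^*\|_G}.\tag{1.2}$$

The plane search corresponds to $H_1=I$ and $H_2$ equal to the inverse of the Hessian estimate. We compare (1.1) with the fixed iteration

$$x^+=x-(H+E)g,\qquad H\in\mathcal H,\quad E=E^T.\tag{1.3}$$

For $\tau>0$, let $\nu(\tau)$ be the least rank of $E$ for which some iteration (1.3) has worst-case factor less than $\tau$. Let $\delta(k)$ be the supremum of $\nu(\tau)$ over all $n$, $G$, $H_1,\dots,H_k$ and all $\tau>\sigma$. Let $\delta_+(k)$ be the same supremum under the restriction $H_1=I$. These numbers measure the value of the search in units of symmetric rank-one corrections.

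Several lines of earlier work bear on them.

*(i) Comparisons without a correction.* For one positive definite matrix, the bound of Kantorovich (1948) shows that an exact line search and the best fixed step have the same worst case. Greenbaum & Gurvits (1994) proved the corresponding max-min equality for one arbitrary matrix and for commuting normal matrices, and showed that it can fail otherwise. See also Joubert (1994). Faber, Liesen & Tichý (2025) give necessary and sufficient conditions for equality, and show that it holds once the problem is suitably doubled. Searches of the form (1.1) also underlie the multipreconditioned method of Bridson & Greif (2006).

*(ii) Local linear dependence.* When $\sigma=0$, the vectors $G^{-1}g,H_1g,\dots,H_kg$ are dependent for every $g$. A theorem of Brešar & Šemrl (1999) then gives a nontrivial combination of the $k+1$ matrices with rank at most $k$. It does not apply when $\sigma>0$.

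*(iii) Inertia of Lagrangians.* Finsler (1937) showed that if $Q_0$ is positive at the nonzero zeros of one quadratic form $Q_1$, then some $Q_0+cQ_1$ is positive definite. With two quadratic constraints, and under a regularity condition, the Lagrangian Hessian at a global minimizer of a quadratic has at most one negative eigenvalue (Peng & Yuan (1997)).

*(iv) Topology of quadratic inequalities.* Agrachev (1988) and Agrachev & Lerario (2012) relate the zeros of a system of quadratic forms to the inertia of their combinations through a spectral sequence. For $r$ constraints their method gives a combination with at most $r-1$ nonpositive eigenvalues. This is the best general bound we know of. We derive it in Lemma 6 and do not claim it as new.

Our main result, Theorem 1, lowers the bound in *(iv)* to $r-2$ for every $r$ except $1,2,3,5,9$, for which it cannot be lowered. The proof shows that an extremal system produces a special vector bundle on a hypersurface in the space of multipliers. Such bundles are then excluded by adapting ideas from the work of Milnor (1958) and Adams & Atiyah (1966) on division algebras and the Hopf invariant.

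For the search (1.1) we obtain $\delta(k)\le k-1$, with equality exactly when $k\in\{1,2,3,5,9\}$, and

$$k-\sqrt{8k}<\delta_+(k)\le k-2\qquad(k\ge2).$$

We also find $\delta(k)$ for every $k\le12$.

Section two restates the question in terms of matrix pencils and gives a worked example. Section three constructs problems needing large corrections, and section four proves the upper bounds. The consequences for (1.1) are collected in section five, and section six describes what remains open.

## 2 The k-dimensional search

### 2.1 Reduction to a matrix pencil

A *pencil* with $r$ parameters is a family of real symmetric matrices

$$L(c)=L_0+c_1L_1+\dots+c_rL_r,\qquad c\in\mathbb R^r.$$

The *index* of a symmetric matrix, written $\operatorname{ind}$, will mean the number of its nonpositive eigenvalues.

We call $L$ *pointwise positive* if for each $z\neq0$ there is a $c$ with $z^TL(c)z>0$. Equivalently, $z^TL_0z>0$ whenever $z\ne0$ and $z^TL_iz=0$ for $i=1,\dots,r$. By compactness of the unit sphere, there are then a finite set $C\subset\mathbb R^r$ and an $\varepsilon>0$ such that

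$$\max_{c\in C}z^TL(c)z>\varepsilon\|z\|^2\quad\text{for all }z\ne0.\tag{2.1}$$

Put $e=G^{1/2}(x-x^*)$, $\hat H_i=G^{1/2}H_iG^{1/2}$ and $M(c)=I-\sum c_i\hat H_i$. The search replaces $e$ by the shortest vector $e^+$ of the form $M(c)e$. Hence

$$(e^+)^T\hat H_ie=0\quad(i=1,\dots,k),\qquad e^Te^+=\|e^+\|^2.\tag{2.2}$$

As in Forsythe (1968), symmetry gives $e^Te^{++}=\|e^+\|^2$ for the following error $e^{++}$. By the Cauchy-Schwarz inequality, successive error ratios never decrease. Thus $\sigma$ is also the worst asymptotic factor of the search.

For $\tau>0$ we define the $k$-parameter pencil

$$L(c)=\operatorname{diag}\big(\tau I-M(c),\ \tau I+M(c)\big).\tag{2.3}$$

**Lemma 1** The pencil (2.3) is pointwise positive if and only if $\tau>\sigma$. Moreover $\nu(\tau)=\min_c\operatorname{ind}L(c)$.

**Proof**

Write $z=(e-y,\ e+y)/\sqrt2$. Then

$$z^TL(c)z=\tau(\|e\|^2+\|y\|^2)+2y^TM(c)e.$$

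If $\tau>\sigma$, choose $c$ with $\|M(c)e\|\le\sigma\|e\|$. The right hand side is then positive for $z\neq 0$.

Conversely, suppose (2.1) holds. Take a unit vector $e$ with $e^+\ne0$ and put $y=-e^+/\|e^+\|$. By (2.2), $z^TL(c)z=2\tau-2\|e^+\|$ for every $c$. Hence $\|e^+\|<\tau-\varepsilon$, and so $\sigma<\tau$.

The index of $L(c)$ is the number of eigenvalues of $M(c)$ with modulus at least $\tau$. Let $S$ be the span of the corresponding eigenvectors. With $H=\sum c_iH_i$, the factor of (1.3) is $\|M(c)-\hat E\|$, where $\hat E=G^{1/2}EG^{1/2}$. This is less than $\tau$ if $\hat E$ equals $M(c)$ on $S$ and vanishes on $S^\perp$. If instead $\operatorname{rank}\hat E<\dim S$, then $\hat E$ annihilates a unit vector of $S$, and the factor is at least $\tau$. ∎

### 2.2 A worked example

Take $G=\operatorname{diag}(1,1,100)$, $H_1=I$ and

$$H_2=\begin{pmatrix}1&0&0\\0&-1&0\\0&0&0\end{pmatrix},\qquad H_3=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix}.$$

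At a point where $g=(3,4,5)^T$ we have

$$G^{-1}g=(3,\,4,\,0.05)^T=0.01H_1g-0.2772H_2g+0.9504H_3g,$$

so the search reaches $x^*$ in one step. We shall see that it does so from every point.

The eigenvalues of $(c_1H_1+c_2H_2+c_3H_3)G$ are $c_1\pm(c_2^2+c_3^2)^{1/2}$ and $100c_1$. Hence no fixed combination has a factor better than $99/101$. A rank-one correction to $H_1$, however, gives $G^{-1}$ exactly.

To generalize this we use the classical matrices behind the Hopf maps. Let $a\in\{1,2,4,8\}$, and identify $\mathbb R^a$ with the reals, complex numbers, quaternions or octonions. Let $R_w$ be the matrix of multiplication by $w$, so that $R_w^TR_w=\|w\|^2I$. For $h=(h_0,w)\in\mathbb R^{a+1}$ define

$$P_a(h)=\begin{pmatrix}h_0I&R_w^T\\R_w&-h_0I\end{pmatrix}.\tag{2.4}$$

**Lemma 2** The eigenvalues of $P_a(h)$ are $\pm\|h\|$, each occurring $a$ times. For every $u\in\mathbb R^{2a}$ there is a unit vector $h(u)$ with $P_a(h(u))u=u$.

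**Proof**

The first statement holds because $P_a(h)^2=\|h\|^2I$ and the trace is zero.

For the second, we may assume $u=(u_1,u_2)$ is a unit vector. Put $h_0=\|u_1\|^2-\|u_2\|^2$ and solve $R_wu_1=2\|u_1\|^2u_2$ for $w$, taking $w=0$ if $u_1=0$. Both $\|h\|^2$ and $u^TP_a(h)u$ then equal $h_0^2+4\|u_1\|^2\|u_2\|^2=1$. Hence $P_a(h)u=u$. ∎

Now take $G=I$ and $\mathcal H=\{P_a(h)\}$. Lemma 2 gives $\sigma=0$, while every member of $\mathcal H$ has at least $a$ nonpositive eigenvalues. Lemma 1 with $\tau\le1$ yields

$$\delta(a+1)\ge a\qquad(a=1,2,4,8).\tag{2.5}$$

To include steepest descent, take $G=\operatorname{diag}(I_{2a},\gamma I_a)$ with $\gamma>1$, and let $\mathcal H$ consist of the matrices $H=\alpha I+\operatorname{diag}(P_a(h),0)$. For $g=(g_1,g_2)$, the choice $\alpha=1/\gamma$, $h=(1-1/\gamma)h(g_1)$ gives $Hg=G^{-1}g$. So again $\sigma=0$.

The eigenvalues of $HG$ are $\alpha\pm\|h\|$ and $\gamma\alpha$, each occurring $a$ times. If fewer than $a$ of them lie outside $(1-\tau,1+\tau)$, then this interval contains both $\alpha$ and $\gamma\alpha$. That is impossible for $\tau\le(\gamma-1)/(\gamma+1)$. Therefore

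$$\delta_+(a+2)\ge a\qquad(a=1,2,4,8).\tag{2.6}$$

In these problems the search terminates in one step, whereas every correction of rank below $k-2$ leaves a factor of at least $(\gamma-1)/(\gamma+1)$.

## 3 Problems which need a large correction

### 3.1 From pencils to minimization problems

**Lemma 3** Let $A(c)$ and $B(c)$ be pencils with $k-1$ parameters. Suppose that the $k$-parameter pencil

$$\operatorname{diag}\big(A(c)-tI,\ B(c)+tI\big)\tag{3.1}$$

is pointwise positive and has index at least $d$ for all $(c,t)$. Then $\delta_+(k)\ge d$.

**Proof**

For a large number $\Lambda$ put

$$G^{-1}=\operatorname{diag}\big(\tfrac32(\Lambda I-A(0)),\ \tfrac34(\Lambda I+B(0))\big),$$

$$H(c,t)=(\Lambda-t)I+\operatorname{diag}\big(A(c)-A(0),\ B(0)-B(c)\big).$$

The matrices $H(c,t)$ form a space spanned by $I$ and $k-1$ other matrices.

With $\tau=1/3$, the pencil (2.3) is congruent, by a constant matrix, to $\operatorname{diag}(H-\frac23G^{-1},\ \frac43G^{-1}-H)$. This has the four diagonal blocks

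$$A(c)-tI,\qquad \tfrac12\Lambda I+X_1(c,t),\qquad \Lambda I+X_2(c,t),\qquad B(c)+tI,$$

where $X_1$ and $X_2$ do not depend on $\Lambda$. Its index is therefore always at least $d$.

For large $\Lambda$, the two middle blocks are positive definite on the finite set which (2.1) provides for (3.1). The whole pencil is then pointwise positive. By Lemma 1, $\sigma<1/3$ and $\nu(1/3)\ge d$. ∎

### 3.2 Combining two Hopf maps

**Lemma 4** If $a,b\in\{1,2,4,8\}$ then $\delta_+(a+b+2)\ge a+b$.

**Proof**

Assume $a\ge b$. Take parameters $c=(h,w)\in\mathbb R^{a+1}\times\mathbb R^b$. Let $J=\sqrt2\,h\otimes I_b$, which has $(a+1)b$ rows and satisfies $J^TJ=2\|h\|^2I_b$. Define

$$A(c)=P_a(h),\qquad B(c)=\begin{pmatrix}-I_b&R_w^T&0\\R_w&I_b&J^T\\0&J&0\end{pmatrix}.$$

For $t>0$ and $v=(v_1,v_2,v_3)$, completing the square gives

$$v^T(B+tI)v=(t-1)\|v_1\|^2+2v_2^TR_wv_1+\phi\|v_2\|^2+t\|v_3+Jv_2/t\|^2,\tag{3.2}$$

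where $\phi=t+1-2\|h\|^2/t$. We first bound the index of (3.1).

*Case 1: $t\ge\|h\|$.* The block $A-tI$ has index $2a\ge a+b$.

*Case 2: $t\le0$.* The block $B+tI$ is nonpositive on the subspace $v_2=0$, whose dimension is $(a+2)b\ge a+b$.

*Case 3: $0<t<\|h\|$.* The block $A-tI$ has index $a$. Also $(t-1)+\phi<0$, so one of $t-1$ and $\phi$ is negative. By (3.2), $B+tI$ has index at least $b$.

For pointwise positivity, let $(u,v)\ne0$. Use Lemma 2 to choose $(t-1,w)$ of length $1/2$ so that $P_b(t-1,w)$ multiplies $(v_1,v_2)$ by $1/2$. Then $t>0$. Put $h=\rho\,h(u)$.

When $\rho=t$ we have $\phi=1-t$, and (3.2) becomes

$$\tfrac12(\|v_1\|^2+\|v_2\|^2)+t\|v_3+Jv_2/t\|^2.$$

If $v\ne0$ this is positive, and (3.2) stays positive when $\rho$ is slightly greater than $t$. Since $u^T(A-tI)u=(\rho-t)\|u\|^2$, such a $\rho$ makes (3.1) positive at $(u,v)$. Lemma 3 now applies. ∎

### 3.3 A construction for large k

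**Lemma 5** For every $k\geq 1$ we have $\delta_+(k)>k-\sqrt{8k}$.

**Proof**

We may assume $k\ge3$. Let $m$ be the largest integer with $m(m+1)/2\le k$, and put $d=m(m-1)/2$. Let the parameter be a symmetric $m\times m$ matrix $S$ of trace $d+\frac12$. Such matrices form an affine space of dimension $m(m+1)/2-1$. Define

$$A(S)=\operatorname{diag}\big(\underbrace{S,\dots,S}_{d\text{ copies}},\ S-I,\ S-2I,\ \dots,\ S-(m-1)I\big).$$

If $S$ is not positive definite, the first $d$ blocks give $\operatorname{ind}A\ge d$. Suppose instead that $S$ has positive eigenvalues $\lambda_i$. The number of positive eigenvalues in the last $m-1$ blocks is the number of pairs $(i,j)$ with $1\le j\le m-1$ and $j<\lambda_i$. This integer is at most $\sum\lambda_i=d+\frac12$, and hence at most $d$. These blocks have total order $2d$, so again $\operatorname{ind}A\ge d$.

Next let $u\neq0$, and let $u_j$ be its component in the block $S-jI$. Choose an orthonormal basis $q_1,\dots,q_m$ with

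$$u_{m-i}\in\operatorname{span}\{q_1,\dots,q_i\}\qquad(i=1,\dots,m-1).$$

Let $S$ have eigenvectors $q_i$ and eigenvalues $m-i+1/(2m)$. Then $S$ is positive definite and has the required trace. Each $u_j$ lies in the span of eigenvectors whose eigenvalues exceed $j$. Hence $u^TA(S)u>0$.

Take $B$ to be the zero matrix of order $d$. The pencil (3.1) is pointwise positive, as we see by taking $t$ small and positive. Its index is at least $d$, because of the second block when $t\le0$ and the first when $t>0$.

Directions may be repeated, so $\delta_+$ is nondecreasing, and Lemma 3 gives $\delta_+(k)\ge d$. Finally, $k\le d+2m$ and $m<\sqrt{2k}$. ∎

## 4 Bounds on the index

Throughout this section we make the following assumption.

**Assumption 1** $L$ is a pointwise positive pencil of order $N$ with $r\ge1$ parameters.

Cohomology has coefficients in $\mathbb Z/2$ unless we say otherwise, and is Čech cohomology for compact sets. We use the Leray spectral sequence and two further facts (see Bredon (1997)).

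* A compact subset of $\mathbb R^r$, $r\geq 1$, has no cohomology in degrees $\ge r$.
* A continuous surjection of compact Hausdorff spaces with contractible fibres induces an isomorphism in cohomology. This is the Vietoris-Begle theorem.

Standard properties of characteristic classes are in Milnor & Stasheff (1974). We write $\xi$ for the generator of $H^1(\mathbb{RP}^{N-1})$ and for its pull-backs.

Take $C$ and $\varepsilon$ from (2.1), and let $D$ be a closed ball containing $C$. Let $j(c)$ be the number of eigenvalues of $L(c)$ less than $\varepsilon$, so that $j(c)\ge\operatorname{ind}L(c)$. The sets

$$K_i=\{c\in D:\ j(c)\le i\}$$

are compact. The next lemma is Agrachev's argument in the form we need.

**Lemma 6** There is an $i\le r-1$ with $H^i(K_i)\ne0$. In particular, some $L(c)$ has index at most $r-1$.

**Proof**

Consider the compact set

$$Z=\{(c,[z])\in D\times\mathbb{RP}^{N-1}:\ z^TL(c)z\ge\varepsilon\|z\|^2\}.$$

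Its projection to $\mathbb{RP}^{N-1}$ has nonempty convex fibres. Hence $\xi^{N-1}\ne0$ on $Z$.

Now project to $D$. By shrinking the components of $z$ that belong to eigenvalues below $\varepsilon$, we deform the fibre over $c$ onto a projective subspace of dimension $N-1-j(c)$. The cohomology of this fibre in degree $q$ is therefore $\mathbb Z/2$, generated by $\xi^q$, if $c\in K_{N-1-q}$. Otherwise it is zero.

So the $q$-th direct image sheaf is the constant sheaf on $K_{N-1-q}$, and the Leray spectral sequence has

$$E_2^{i,q}=H^i(K_{N-1-q}).\tag{4.1}$$

Some term with $i+q=N-1$ must be nonzero, and this requires $i\le r-1$. ∎

**Lemma 7** Suppose that $r\ge2$ and $L=\operatorname{diag}(L',L'')$, where the coefficient of $c_1$ is positive definite in $L'$ and negative definite in $L''$. Then some $L(c)$ has index at most $r-2$.

**Proof**

Suppose not. Then $K_{r-2}$ is empty, and Lemma 6 gives $H^{r-1}(K_{r-1})\ne0$.

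Write $j=j'+j''$ according to the two blocks. Then $K_{r-1}$ is the union of the compact sets

$$K_{a,b}=\{c\in D:\ j'(c)\le a,\ j''(c)\le b\},\qquad a+b=r-1.$$

These sets are disjoint, since a point in two of them would lie in $K_{r-2}$.

As $c_1$ increases, $j'$ cannot increase and $j''$ cannot decrease. So each line parallel to the $c_1$-axis meets $K_{a,b}$ in an interval, if at all. By the Vietoris-Begle theorem, $K_{a,b}$ has the cohomology of a compact subset of $\mathbb R^{r-1}$. Thus $H^{r-1}(K_{a,b})=0$ for all $a,b$, which is a contradiction. ∎

We now examine a general pencil for which Lemma 6 cannot be improved.

**Lemma 8** Let $d=r-1\ge1$ and suppose $\operatorname{ind}L(c)\ge d$ for all $c$. Then there exist a closed connected smooth hypersurface $\Sigma\subset S^{d+1}$, a compact region $Y\subset S^{d+1}$ with boundary $\Sigma$, and a real vector bundle of rank $d$ on $\Sigma$ whose Stiefel-Whitney classes satisfy:

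*(a)* $w_d[\Sigma]\ne0$;

*(b)* $w_1,\dots,w_{d-1}$ are restrictions of cohomology classes of $Y$.

**Proof**

Let $\Omega$ be the open set on which the index equals $d$. On $\Omega$ the $d$ smallest eigenvalues of $L(c)$ are nonpositive and the others are positive. The corresponding eigenspaces form vector bundles $F^-$ and $F^+$, of ranks $d$ and $\ell=N-d\ge1$. Their sum is trivial, so

$$w(F^-)=w(F^+)^{-1}.\tag{4.2}$$

Over any submanifold of $\Omega$, the cohomology of the projective bundle $\mathbb P(F^+)$ is a free module over that of the base. It has basis $1,\xi,\dots,\xi^{\ell-1}$, and

$$\xi^\ell+\sum_{i=1}^{\ell}w_i(F^+)\xi^{\ell-i}=0.\tag{4.3}$$

By (4.2) and (4.3), the coefficient of $\xi^{\ell-1}$ in $\xi^{\ell-1+i}$ is $w_i(F^-)$. We shall prove the lemma for the bundle $F^-$.

*Step 1: construction of $\Sigma$.* The sets $K_i$ are empty for $i<d$, and $K_d\subset\Omega$. The only term of (4.1) in total degree $N-1$ is thus $H^d(K_d)$. No differential enters it, because all higher rows vanish. None leaves it, because all columns beyond $d$ vanish.

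The same is true of the spectral sequence for the part of $Z$ lying over $K_d$. By naturality, $\xi^{N-1}$ is nonzero on that part, which deforms onto $\mathbb P(F^+)|_{K_d}$.

Choose a compact neighbourhood $X\subset\Omega$ of $K_d$ with smooth boundary. Then $\xi^{N-1}\neq0$ on $\mathbb P(F^+)|_X$. Since $X$ has no cohomology above degree $d$, we have $\xi^{N-1}=w_d(F^-)\xi^{\ell-1}$ there. Hence $w_d(F^-)\ne0$ on $X$.

By excision, the map $H_d(X)\to H_d(X,\partial X)$ factors through $H_d(\mathbb R^{d+1})=0$. So $H_d(X)$ is generated by the components of $\partial X$. One of these components, $\Sigma$, satisfies *(a)*.

*Step 2: all the classes come from one side of $\Sigma$.* Write $\mathbb R^{d+1}=U\cup V$, where $U$ and $V$ are the closures of the inside and outside of $\Sigma$. By the Mayer-Vietoris sequence, for $i\ge1$ we can write

$$w_i(F^+)|_\Sigma=u_i|_\Sigma+v_i|_\Sigma,\qquad u_i\in H^i(U),\quad v_i\in H^i(V).$$

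Consider the open set

$$T=\{(c,[z])\in\mathbb R^{r}\times\mathbb{RP}^{N-1}:\ z^TL(c)z>0\}.$$

Its projection to $\mathbb{RP}^{N-1}$ has nonempty convex fibres. A partition of unity gives a section, and $T$ deforms linearly onto this section. Hence $H^\ell(T)=\{0,\xi^\ell\}$.

Enlarge $U$ and $V$ by an open collar of $\Sigma$ contained in $\Omega$, and let $T_U$ and $T_V$ be the parts of $T$ over the enlarged sets. Their intersection is homotopy equivalent to $\mathbb P(F^+)|_\Sigma$. By (4.3), the classes

$$\sum_{i=1}^\ell u_i\xi^{\ell-i}\in H^\ell(T_U)\qquad\text{and}\qquad\xi^\ell+\sum_{i=1}^\ell v_i\xi^{\ell-i}\in H^\ell(T_V)$$

agree on the intersection. By the Mayer-Vietoris sequence they are restrictions of a single class on $T$, which is either $0$ or $\xi^\ell$.

If it is $\xi^\ell$, then $\sum v_i\xi^{\ell-i}=0$ on $\mathbb P(F^+)|_\Sigma$, so every $v_i|_\Sigma$ vanishes. By (4.2), every $w_i(F^-)|_\Sigma$ then extends over $U$. This contradicts *(a)*, since $\Sigma$ bounds the compact manifold $U$.

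The class is therefore $0$, and every $u_i|_\Sigma$ vanishes. Hence every $w_i(F^-)|_\Sigma$ extends over $V$. Put $Y=V\cup\{\infty\}$. The restriction $H^i(Y)\to H^i(V)$ is onto for $i<d$, which proves *(b)*. ∎

The next lemma uses three published results.

*(W1)* Wu's formula for Steenrod squares (see Milnor & Stasheff (1974)) is

$$Sq^aw_b=\sum_{i=0}^a\binom{b-a+i-1}{i}w_{a-i}w_{b+i}.$$

*(W2)* The Pontryagin square $\mathfrak P:H^{2i}(\,\cdot\,;\mathbb Z/2^s)\to H^{4i}(\,\cdot\,;\mathbb Z/2^{s+1})$ is a natural operation. It takes the reduction of an integral class to the reduction of its square (Whitehead (1949)). By another theorem of Wu (see Thomas (1960)), the Pontryagin classes of a real vector bundle satisfy

$$p_i\bmod4=\mathfrak P(w_{2i})+\iota\Big(w_1Sq^{2i-1}w_{2i}+\sum_{s=0}^{i-1}w_{2s}w_{4i-2s}\Big),$$

where $\iota$ is induced by the inclusion $\mathbb Z/2\to\mathbb Z/4$.

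*(AH)* On a closed stably parallelizable manifold, the Chern character of any complex vector bundle takes an integer value on the fundamental class (Atiyah & Hirzebruch (1959)). This applies to closed hypersurfaces in a sphere.

**Lemma 9** If $\Sigma$, $Y$ and a bundle of rank $d\ge1$ are as in the conclusion of Lemma 8, then $d\in\{1,2,4,8\}$.

**Proof**

Call a class on $\Sigma$, with any coefficients, *extendable* if it is the restriction of a class on $Y$. Sums, products and natural operations preserve this property. An extendable class of degree $d$ vanishes on $[\Sigma]$, because $\Sigma$ bounds the compact oriented manifold $Y$.

*Case 1: $d$ is not a power of two.* Write $d=a+b$, where $b$ is a power of two and $0<a<b$. Then $\binom{b-1}{a}$ is odd. So (W1) expresses $w_d$ in terms of $Sq^aw_b$ and products of lower classes. Hence $w_d$ is extendable, contradicting *(a)*.

*Case 2: $d=8m$ with $m$ even.* This covers all powers of two from $16$ onwards.

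By (W2) and *(b)*, the class $p_i\bmod4$ is extendable for $i<2m$. For $i=2m$, every term on the right of (W2) is extendable except $\iota(w_d)$. Call an integer polynomial in the $p_i$ *decomposable* if each of its monomials has at least two factors. We obtain

$$p_{2m}[\Sigma]\equiv2\pmod4,\qquad \Psi[\Sigma]\equiv0\pmod4,\qquad p_m^2[\Sigma]\equiv0\pmod8\tag{4.4}$$

for every decomposable $\Psi$ of degree $d$. The last congruence holds because $p_m^2\bmod8=\mathfrak P(p_m\bmod4)$ is extendable. We show that (4.4) conflicts with (AH).

Working rationally, let $\pm\theta_1,\dots,\pm\theta_{4m}$ be the formal Chern roots of the complexified bundle. Put

$$\zeta_i=\theta_i^2,\qquad\eta_i=2\cosh\theta_i-2=\zeta_i+\zeta_i^2/12+\cdots.$$

The $p_i$ are the elementary symmetric polynomials in the $\zeta_i$. Evaluation on $[\Sigma]$ picks out the terms of degree $2m$ in $\zeta$.

The Chern characters of the exterior powers of the complexified bundle are the coefficients of the polynomial $\prod_i\big((1+t)^2+t\eta_i\big)$ in $t$. They are related to the elementary symmetric polynomials in $\eta$ by an integer triangular matrix with unit diagonal. So (AH) implies

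$$\Phi(\eta)[\Sigma]\in\mathbb Z\quad\text{for every symmetric integer polynomial }\Phi.\tag{4.5}$$

Let $\Phi_0,\Phi_1,\Phi_2,\Phi_3$ be the monomial symmetric polynomials with the exponent lists

$$(1,\dots,1),\qquad(2,\dots,2),\qquad(2,\dots,2,1),\qquad(3,2,\dots,2,1),$$

each of length $m$. Doubling every $\theta_i$ replaces $\eta_i$ by $\eta_i^2+4\eta_i$, and multiplies the terms of degree $2m$ in $\zeta$ by $4^{2m}$. Hence

$$\Phi_0(\eta^2+4\eta)[\Sigma]=4^{2m}\Phi_0(\eta)[\Sigma].$$

The polynomial on the left is $\Phi_1(\eta)+4\Phi_2(\eta)$ plus sixteen times a symmetric integer polynomial. By (4.5),

$$\big(\Phi_1(\eta)+4\Phi_2(\eta)\big)[\Sigma]\equiv0\pmod{16}.\tag{4.6}$$

Let $\mathcal D=\sum_i\zeta_i^2\,\partial/\partial\zeta_i$. The parts of $\Phi_1(\eta)$ and $\Phi_2(\eta)$ of degree $2m$ in $\zeta$ are $\Phi_1(\zeta)$ and $\mathcal D\Phi_2(\zeta)/12$. Direct differentiation gives

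$$\mathcal D\Phi_2=m\Phi_1+2\Phi_3.\tag{4.7}$$

Multiplying (4.6) by three, we get

$$(m+3)\,\Phi_1(\zeta)[\Sigma]+2\,\Phi_3(\zeta)[\Sigma]\equiv0\pmod{16}.\tag{4.8}$$

We now evaluate the left side modulo $8$. The identity

$$\Phi_1(\zeta)=p_m^2+2\sum_{i=1}^m(-1)^ip_{m-i}p_{m+i}\tag{4.9}$$

and (4.4) give $\Phi_1(\zeta)[\Sigma]\equiv4\pmod8$.

The derivation $\mathcal D$ satisfies $\mathcal Dp_i=p_1p_i-(i+1)p_{i+1}$ and preserves decomposable polynomials. So the coefficient of $p_{2m}$ in $\mathcal D\Phi_2$ is a multiple of $2m$. By (4.7) and (4.9), its coefficient in $\Phi_3$ is a multiple of $m$, and hence is even. Then (4.4) gives $\Phi_3(\zeta)[\Sigma]\equiv0\pmod4$.

Since $m+3$ is odd, the left side of (4.8) is congruent to $4$ modulo $8$. This is a contradiction. ∎

**Theorem 1** Let $Q_0,Q_1,\dots,Q_r$ be real quadratic forms on $\mathbb R^N$, with $r\ge1$. Suppose $Q_0(z)>0$ whenever $z\ne0$ and $Q_1(z)=\dots=Q_r(z)=0$. If $r\notin\{1,2,3,5,9\}$, then some form $Q_0+\sum c_iQ_i$ has at most $r-2$ nonpositive eigenvalues. If $r\in\{1,2,3,5,9\}$, then some such form has at most $r-1$, and this bound cannot be improved.

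**Proof**

The hypothesis is Assumption 1, so Lemma 6 gives the bound $r-1$. If $r\ge2$ and every combination has index at least $r-1$, then Lemmas 8 and 9 show that $r-1\in\{1,2,4,8\}$.

For sharpness, let $a\in\{1,2,4,8\}$. The pencil $P_a(h)$ has $a+1$ parameters. By Lemma 2 it is pointwise positive and always has index at least $a$. For $r=1$ the bound is zero and cannot be lowered. ∎

## 5 Consequences for convergence

**Theorem 2** Let $f$ be a strictly convex quadratic, let $H_1,\dots,H_k$ be fixed real symmetric matrices, and let $\tau>\sigma$. Then some fixed iteration (1.3) has worst-case factor less than $\tau$ and $\operatorname{rank}E\le k-1$. We can take $\operatorname{rank}E\le k-2$ in either of the following cases:

*(a)* $k\notin\{1,2,3,5,9\}$;

*(b)* $k\ge2$ and $\mathcal H$ contains a positive definite matrix.

**Proof**

By Lemma 1, the pencil (2.3) is pointwise positive and its least index is $\nu(\tau)$. The general bound and *(a)* follow from Theorem 1. For *(b)*, choose the spanning matrices so that $H_1$ is positive definite. Then Lemma 7 applies to (2.3). ∎

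**Theorem 3** The worst-case ranks have the following properties.

*(a)* $\delta(k)=k-1$ if and only if $k\in\{1,2,3,5,9\}$. For all other $k$ we have $\delta(k)\le k-2$.

*(b)* $\delta_+(k)\le k-2$ for $k\ge2$. Equality holds for $2\le k\le8$ and for $k=10,11,12,14,18$.

*(c)* $\delta(k)\ge\delta_+(k)>k-\sqrt{8k}$ for all $k$. In particular, $\delta(k)/k$ and $\delta_+(k)/k$ both tend to one.

**Proof**

The upper bounds are Theorem 2. Equality in *(a)* follows from (2.5), the case $k=1$ being trivial. Equality in *(b)* follows from (2.6) and Lemma 4, the case $k=2$ being trivial. Part *(c)* is Lemma 5. ∎

For small $k$, Theorem 3 and the monotonicity of $\delta_+$ give the following values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\delta(k)$ | 0 | 1 | 2 | 2 | 4 | 4 | 5 | 6 | 8 | 8 | 9 | 10 |
| $\delta_+(k)$ | 0 | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 6 or 7 | 8 | 9 | 10 |

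## 6 Discussion and Conclusions

On a strictly convex quadratic, a search over $k$ fixed Newton-like directions can be far better than every fixed combination of them. We have shown that, in the worst-case sense, the whole advantage can be recovered to any accuracy by moving at most $k-1$ eigenvalues of a suitable combination. For $k\ge2$, all $k-1$ can be needed only when $k-1$ is the dimension of a real division algebra and no combination is positive definite.

For the plane of steepest descent and one Newton-like direction no correction is needed, even if the Hessian estimate is indefinite. The worst-case factor of that search equals the factor of the best fixed pair of coefficients, and its benefit is that those coefficients need not be known. Section 2.2 shows that this equality can fail as soon as a third direction is added.

The results have several limitations. They concern quadratic objectives, exact searches and fixed matrices, so they do not cover Hessian estimates which are updated during the iteration. The upper bounds are existence statements and do not supply a cheap way to compute $H$ and $E$. In Theorem 1, the vector $c$ need not be a Lagrange multiplier at any stationary point.

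We have also not found the worst-case ranks for every $k$. The first values left undecided are $\delta_+(9)$ and $\delta(13)$. For large $k$, the difference $k-\delta(k)$ lies between $2$ and $\sqrt{8k}$, and we do not know whether it is bounded. The proof of Lemma 8 depends on a hypersurface separating the space of multipliers, so a further reduction of the upper bound would need a different argument.
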